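\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ee}{\mathsf{e}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\SNR}{\mathtt{SNR}}
\newcommand{\INR}{\mathtt{INR}}
\newcommand{\Csum}{C_\Sigma}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Delay Threshold for Linear Sum-Capacity in Dense Fading
Interference Networks with Causal Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $n$-user Gaussian interference network whose fading, either
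uniform-phase or Rayleigh, is independent across links and time slots and is
known causally. Suppose the mean strengths of all links lie between two fixed
positive constants. We prove that every block code, linear or not, with any
fixed positive average per-user rate has blocklength $e^{\Omega(n^2)}$. We also
prove that no blocklength suffices if each transmitter, besides its own links
and the whole past, learns only $o(n^2)$ bits about the current fading.

The order of the delay exponent is attained by a form of the alignment scheme
of \"Ozg\"ur and Tse. For spatially separated random nodes with continuous
power law attenuation, it follows that the per-user capacity at blocklength $T$,
unless trivially zero, vanishes exactly when $\log T=o(n^2)$. The converse
combines bottleneck subnetworks, which occur in every time slot, with a strong
data processing inequality iterated order $n^2$ times.
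\end{abstract}

\section{Introduction}

Interference alignment allows the sum-capacity $\Csum$ of a dense fading
network to grow linearly with the number of users $n$, even at a fixed
signal-to-noise ratio. Building on work of Jafar \cite{jafar} and on their own
paper \cite{johnson}, Aldridge, Johnson and Piechocki identified the limit for
randomly placed nodes:

\begin{theorem}[\cite{ajp}, Theorem 3]\label{thm:ajp}
In a spatially separated IID network with power law attenuation and fast phase
fading, $\Csum/n\to\frac12\EE\log(1+2\SNR)$ in probability.
\end{theorem}

The limit is attained by the ergodic interference alignment of Nazer, Gastpar,
Jafar and Vishwanath \cite{nazer}, which waits for a prescribed fading matrix
to occur. As the conclusion of \cite{ajp} points out, the wait is at least
exponential in $n^2$. A second route to linear growth, which adapts the scheme
of Cadambe and Jafar \cite{cj}, gives up a constant factor in rate and still
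has a delay exponential in $n^2$:

\begin{theorem}[\"Ozg\"ur and Tse \cite{ot}]\label{thm:ot}
With fast phase fading, vector space interference alignment achieves a sum-rate
of at least $c_1n\log(1+c_2\SNR)$, where $c_1,c_2>0$ depend on neither $n$ nor
$\SNR$.
\end{theorem}

This leaves open whether the delay belongs to these schemes or to the network.
Could some other code keep even one percent of the limit in
Theorem~\ref{thm:ajp} with polynomial delay? We show that, with causal channel
knowledge, none can, and we locate the threshold. Write $\Csum(T)$ for the
largest sum-rate of a code of delay (blocklength) at most $T$. All terms are
defined in Section~II.

\begin{theorem}\label{thm:main}
Consider a spatially separated IID network with continuous power law
attenuation and $\PP(\SNR>0)>0$. Let the fading be IID phase fading or IID
Rayleigh fading, known causally. Then for any sequence of delays $T_n$,
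\[
 \frac{\Csum(T_n)}{n}\to0\ \text{ in probability}
 \qquad\text{if and only if}\qquad \log T_n=o(n^2).
\]
\end{theorem}

The converse does not depend on random positions. It also applies to a second
resource: the number of bits $B$ that a transmitter receives about the current
fading, on top of exact knowledge of its own links and of all past fading.

\begin{theorem}\label{thm:conv}
For every $G\ge1$ and $r>0$ there are $c>0$ and $n_0$ with the following
property. Consider a network of $n\ge n_0$ users with IID phase or Rayleigh
fading, known causally, in which every $\SNR$ and $\INR$ lies in
$[G^{-2},G^2]$. If a code with delay $T$ and $B$ state bits has sum-rate at
least $rn$, then
\[ T\ge e^{cn^2}\qquad\text{and}\qquad B\ge cn^2 . \]
\end{theorem}

No structure is assumed of the encoders or decoders, so lattice codes, power
control and joint decoding are all covered. The rate $r$ may be any fixed
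positive number, however far below capacity. The constant $c$ that we obtain is
very small.

The least delay of an arbitrary scheme at a given rate was asked for, in a
finite field model, as Question~5 of \cite{delay}. That paper and \cite{koo}
construct schemes that trade rate for delay. The closest converses that we know
of restrict the code. Bresler and Tse \cite{bresler}, for three users, and Li
and \"Ozg\"ur \cite{li}, for more, bound how fast vector space schemes can
approach half a degree of freedom per user as the channel diversity grows.
These bounds do not exclude a smaller constant per user. Krishnasamy, Niesen
and Gupta \cite{kng} work at fixed $\SNR$ on a time-invariant channel, and show
that single-symbol phase alignment with Gaussian codebooks has sum-rate
$O(\log n)$.

For phase fading, the direct part of Theorem~\ref{thm:main} is essentially
Theorem~\ref{thm:ot}. We include a short proof that also covers Rayleigh
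fading. The new work is the converse. It takes from \cite{jafar,ajp} the idea
of finding many small bottlenecks inside a large random network. There the
bottlenecks are fixed for all time. Ours are created by the fading and last for
one slot, and the main step is to show that a short code cannot adapt to where
they fall.

Section~II sets out the model. Section~III gives the direct part and Section~IV
the converse. Section~V lists what remains open.

\section{Model}

\subsection{Node position model}

We use the placement model of \cite{ajp}, adding continuity of the attenuation.

\begin{definition}
In an \emph{IID network}, the transmitter positions
$\mathbf T_1,\dots,\mathbf T_n$ have one common law on $\RR^d$, the receiver
positions $\mathbf R_1,\dots,\mathbf R_n$ have another, and all $2n$ are
independent. The network is \emph{spatially separated} if
$\PP(\|\mathbf T_1-\mathbf R_1\|\le s)\le c_{\rm sep}s^{\eta}$ for all $s>0$.
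It has \emph{continuous power law attenuation} if the gain from transmitter $i$
to receiver $j$ is $g_{ij}=a(\|\mathbf T_i-\mathbf R_j\|)^{1/2}$, where $a$ is
continuous on $(0,\infty)$ and $0\le a(s)\le c_{\rm att}s^{-\eta'}$. Here
$c_{\rm sep},c_{\rm att},\eta,\eta'$ are positive constants.
\end{definition}

We put $\SNR_j=g_{jj}^2$ and $\INR_{ij}=g_{ij}^2$. The two bounds give $\SNR$ a
polynomially decaying tail, so $\EE\log(1+\SNR)<\infty$. Logarithms are
natural.

\subsection{Transmission model}

The gains are fixed and known to all nodes. In slot $t$, receiver $j$ observes
\[ Y_j[t]=\sum_{i=1}^n g_{ij}F_{ij}[t]X_i[t]+Z_j[t]. \]
The letter $Z$ always denotes standard complex Gaussian noise, independent
across slots and of everything else. The $F_{ij}[t]$ are IID over $i,j,t$. They
are uniform on the unit circle (\emph{phase fading}) or standard complex
Gaussian (\emph{Rayleigh fading}). In both cases they are circularly symmetric,
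and
\begin{equation}\label{eq:tails}
 \EE|F_{ij}|^2=1,\qquad \EE|F_{ij}|^4\le2,\qquad
 \PP(|F_{ij}|\ge1)\ge e^{-1},\qquad \PP(|F_{ij}|>x)\le e^{1-x^2}.
\end{equation}
The nodes may share a random variable $F[0]$, independent of the messages,
fading and noise. We write $F^t=(F[0],F[1],\dots,F[t])$ and $F=F^T$.

\begin{definition}
A \emph{code of delay $T$} has independent messages $W_i$, uniform on finite
sets of sizes $e^{R_iT}$. The symbol $X_i[t]$ is a function of $(W_i,F^t)$, and
$\frac1T\sum_{t=1}^T\EE|X_i[t]|^2\le1$. Each receiver $j$ recovers $W_j$ from
$(Y_j,F)$ with error probability at most $1/4$. The sum-rate is $\sum_iR_i$.

The code uses \emph{$B$ state bits} if each $X_i[t]$ is a function of $W_i$,
the past $F^{t-1}$, the row $(F_{ij}[t])_{j\le n}$, and a function of $F^t$
that takes at most $2^B$ values. This last function may depend on $i$ and $t$.
For an unrestricted code we set $B=\infty$.
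\end{definition}

Let $P_i[t]=\EE(|X_i[t]|^2\mid F)$. We will often use the Gaussian bound on
entropy together with
\begin{equation}\label{eq:power}
 \log(1+x^2)\le x\quad(x\ge0),\qquad
 \frac1T\sum_t\EE\,|F_{ij}[t]|\sqrt{P_i[t]}\le1 .
\end{equation}
With Fano's inequality at error probability $1/4$, these give
\begin{equation}\label{eq:fano}
 H(W_j)=R_jT\le6\,I(W_j;Y_j\mid F)\le6T\bigl(1+\log(1+\SNR_j)\bigr).
\end{equation}

\section{Proof: direct part}

\begin{lemma}\label{lem:direct}
Fix $0<\kappa\le1$ and $G\ge1$. For large $n$, and whatever the cross gains,
there is a code of delay at most $e^{\kappa n^2}$ in which every user with
$1/G\le g_{jj}\le G$ has rate at least
$\frac{\sqrt\kappa}{400}\log(1+\SNR_j)$.
\end{lemma}

\begin{IEEEproof}
Cover the users by at most $4/\sqrt\kappa$ sets of size
$n'=\lfloor\sqrt\kappa\,n/2\rfloor$, and let the sets take turns. Within one
set we precode with monomials, as in \cite{cj,ot}.

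Let $f\in\CC^\nu$, $\nu=n'(n'-1)$, list the fading on the cross links of the
set. There are $Q=\binom{2\nu-1}{\nu}\le4^\nu$ monomials $f^\mu$ of degree
$\nu$, and at most $2Q$ of degree $\nu+1$. Define $\psi(f)\in\CC^Q$ by
\[
 \psi_\mu(f)=Q^{-1/2}f^\mu\quad\text{(phase fading)},\qquad
 \psi_\mu(f)=\binom{\nu}{\mu}^{1/2}\frac{f^\mu}{\|f\|^\nu}
 \quad\text{(Rayleigh fading)}.
\]
In both cases $\|\psi\|=1$ and $\EE\psi\psi^*=I/Q$. In the Rayleigh case this
follows from the multinomial theorem and the Dirichlet moments
$\EE(|f^\mu|^2/\|f\|^{2\nu})=\mu!\,(\nu-1)!/(2\nu-1)!$.

In a frame of $4Q$ slots, transmitter $i$ sends
$X_i[t]=\psi(f[t])^{\mathsf T}x_i$, where $x_i\in\CC^Q$ comes from a standard
Gaussian random codebook. This is causal and has unit power. The interference
at receiver $j$ is $\|f[t]\|^{-\nu}$ times a homogeneous polynomial of degree
$\nu+1$ in $f[t]$. It therefore lies in a subspace of $\CC^{4Q}$ of dimension at
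most $2Q$, determined by the cross fading. Let $\Pi$ project onto the orthogonal
complement.

After projecting, receiver $j$ has an interference-free channel with matrix
$g_{jj}\Pi\Phi\Psi$. Here $\Psi$ has rows $\psi(f[t])^{\mathsf T}$, and
$\Phi=\operatorname{diag}(F_{jj}[t])$ is independent of $\Pi$ and $\Psi$. For
$\Xi=\Psi^*\Phi^*\Pi\Phi\Psi$ we have
\[
 \EE\tr\Xi=\EE\tr\Pi\ge2Q,\qquad
 \EE\tr\Xi^2\le\EE\tr(\Phi\Psi\Psi^*\Phi^*)^2\le2(4Q)+\frac{(4Q)^2}{Q}=24Q.
\]
So a uniformly chosen eigenvalue $\lambda$ of $\Xi$ satisfies
$1\le\EE(\lambda;\lambda\ge1)\le\sqrt{24\PP(\lambda\ge1)}$. The mutual
information per slot is therefore at least $\frac1{96}\log(1+\SNR_j)$.

Now code over $n^2$ independent frames at rate $\frac1{100}\log(1+\SNR_j)$. A
random code with $e^x$ words has error probability at most $e^{-y}$ plus the
probability that the information density is at most $x+y$ \cite{shannon}. The
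information density of one frame has variance $O(Q^2)$, and its mean exceeds
the rate per frame by $\Omega(Q)$. Chebyshev's inequality then makes the error
probability $O(n^{-2})$. The total delay is at most
$16\kappa^{-1/2}n^2\,4^{\kappa n^2/4}\le e^{\kappa n^2}$.
\end{IEEEproof}

Suppose $\log T_n\ge\kappa n^2$ along a subsequence. Choose $G$ with
$\PP(1/G\le g_{11}\le G)>0$. By Lemma~\ref{lem:direct} and the law of large
numbers, $\Csum(T_n)/n$ is bounded away from zero along that subsequence with
probability tending to one. This is the `only if' half of
Theorem~\ref{thm:main}.

\section{Proof: converse part}

We examine the sum of a bounded number of interferers, seen through very little
noise. For each slot we find the highest Fourier frequency $\omega$ at which
many receivers can predict such sums from their past. On scales finer than
$1/\omega$ the sums are smooth, which bounds their entropy from below.
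Bottlenecks will show that the transmitted symbols can be described to accuracy
about $1/\omega$ at almost no cost, which bounds the entropy from above, even
after noise of that size is added. The two bounds nearly agree. Hence adding
noise hardly increases the entropy of the interference, and neither does adding
the desired signal.

Until the proof of Theorem~\ref{thm:main}, all gains lie in $[1/G,G]$. We write
$C$ for constants that depend only on $G$. Let $D$ be a power of two that is
sufficiently large in terms of $G$, let $M$ be an integer with
\[ (\log D)^2\le M\le D^{1/100}, \]
and set
\[ \delta=M^{-2},\qquad L=M^4,\qquad b=M^8,\qquad m=M^{10}. \]
Asymptotic notation refers to $n\to\infty$ with $G,D,M$ fixed, and is uniform
over gains and codes. We write $\avg$ for a uniform average and
$\ee(x)=\exp(\ii\operatorname{Re}x)$. Since $\EE\ee(xF_{ij})$ is the Bessel
function $J_0(|x|)$ or is $e^{-|x|^2/4}$, we can define $\gamma>0$ by
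\[ 1-3\gamma=\sup_{|x|\ge1/G}|\EE\ee(xF_{ij})| . \]

\subsection{Bottleneck subnetworks}

This subsection concerns a single random $n\times n$ fading matrix $f$, and
does not involve the code.

A \emph{block} is a list $\beta\in[n]^m$ of transmitters. A \emph{test} for
user $i$ is a list $\alpha=(l_2,\dots,l_m;j_1,\dots,j_L)\in[n]^{m-1+L}$. Its
block is $\beta=(i,l_2,\dots,l_m)$ and its receivers are $j_1,\dots,j_L$.

A \emph{pattern} consists of a power of two $\omega\in[1/D,D]$, a set $\cR$ of
at least $n/M$ receivers, and a point $y_j$ for each $j\in\cR$, taken from a
fixed finite $D^{-2}$-net of the annulus $\{\omega\le|y|\le2\omega\}$. There
are $e^{O(n)}$ patterns.

Fix a pattern. Given a test, split the first $M^2$ of its receivers that lie in
$\cR$, in order, into $M$ \emph{groups} of size $M$. Call the test
\emph{admissible} if its $m$ transmitters are distinct, its $L$ receivers are
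distinct, the groups exist, and the following holds for each
$l\in\beta\setminus\{i\}$ and each group $A$: the moduli $|f_{lj}|$, $j\in A$,
are all at most $\sqrt M$, and at least a quarter of them are at least $1$. Put
\[ c_{lA}=\sum_{j\in A}y_jg_{lj}f_{lj}. \]

\begin{definition}
An admissible test for user $i$ is a \emph{bottleneck} if two conditions hold:
\begin{description}
\item[B1:] $|c_{lA}|\le D^{-2}$ for every group $A$ and every
 $l\in\beta\setminus\{i\}$.
\item[B2:] $|f_{ij}|\le\sqrt M$ for all $j$ in the groups, and for each
 $x\in\CC$ with $1/\omega\le|x|\le2D$ some group $A$ has
 $|\ee(c_{iA}x)-1|\ge\gamma$.
\end{description}
\end{definition}

In a bottleneck, each group cancels every transmitter of the block except $i$.
As a result, the other transmitters cannot mask a change in the symbol of
user~$i$.

\begin{lemma}\label{lem:neck}
Consider a bottleneck for user $i$. Suppose $|z_j-y_j|\le D^{-2}$ for
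$j\in\cR$, $|\Delta_l|\le2D$ for $l\in\beta$, and $|\Delta_i|\ge1/\omega$. Then
\[
 \sum_{s:\,j_s\in\cR}\Bigl|\ee\Bigl(z_{j_s}\sum_{l\in\beta}
 g_{lj_s}f_{lj_s}\Delta_l\Bigr)-1\Bigr|^2\ge\frac{\gamma^2}{4M}.
\]
\end{lemma}

\begin{IEEEproof}
Let $A$ be the group given by B2 for $x=\Delta_i$, and let
$x_j=z_j\sum_lg_{lj}f_{lj}\Delta_l$. By B1,
\[
 \Bigl|\sum_{j\in A}x_j-c_{iA}\Delta_i\Bigr|
 \le2Dm\bigl(D^{-2}+GM^{3/2}D^{-2}\bigr)\le\frac\gamma2 .
\]
Hence $\sum_{j\in A}|\ee(x_j)-1|\ge|\ee(\sum_{j\in A}x_j)-1|\ge\gamma/2$. Now
apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

Next we count bottlenecks. In an admissible test, for $l\ne i$, each term of
$c_{lA}$ has modulus at most $2\omega G\sqrt M$, while the moduli sum to at
least $\omega M/(4G)$. No term is longer than all the others together, so some
choice of phases makes $c_{lA}=0$. Moving each phase by at most $D^{-4}$ keeps
$|c_{lA}|\le D^{-2}$. Given the moduli of $f$, condition B1 therefore has
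probability at least $p=(\pi D^4)^{-mM^2}$, which does not depend on $n$.
Define the weight
\[
 w_\alpha=\frac{\mathbf 1\{\text{B1}\}}{\PP(\text{B1}\mid\text{moduli of }f)}
\]
for an admissible test, and $w_\alpha=0$ otherwise. Then $0\le w_\alpha\le1/p$,
and $w_\alpha$ has mean at most $1$ given the moduli. It depends only on the
entries of $f$ in $\{l_2,\dots,l_m\}\times\{j_1,\dots,j_L\}$, and not on
row~$i$.

We use McDiarmid's inequality \cite{mcdiarmid}: if changing the $e$th of
several independent variables changes a function of them by at most $c_e$, then
the function exceeds its mean by $x$ with probability at most
$\exp(-2x^2/\sum_ec_e^2)$.

\begin{lemma}\label{lem:count}
With probability $1-o(1)$, the following hold for every pattern.
\begin{enumerate}
\item[(i)] $\avg_\alpha w_\alpha\ge1/2$ for every user $i$.
\item[(ii)] $\avg_{i,\alpha}w_\alpha\mathbf 1\{\text{\rm B2 fails}\}\le\delta$.
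\item[(iii)] For every $s\le L$ and every array $\chi_{\beta j}\in[0,1]$,
 \[ \avg_{i,\alpha}w_\alpha\chi_{\beta j_s}\le\avg_{\beta,j}\chi_{\beta j}+M^{-7}. \]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix a pattern. We first bound three expectations.

For (i), $\EE\avg_\alpha w_\alpha$ is the probability that a random test is
admissible. Its indices are distinct with probability $1-o(1)$. The number of
its receivers in $\cR$ is binomial with mean at least $M^3$. By
\eqref{eq:tails}, the conditions on moduli fail with probability at most
$CmM^2e^{-M/C}$. So the expectation is at least $3/4$.

For (ii), fix $x$ with $|x|\ge1/\omega$. Then $|\EE\ee(c_{iA}x)|\le1-3\gamma$,
so $|\ee(c_{iA}x)-1|\ge2\gamma$ with probability at least $\gamma/2$,
independently for the $M$ groups. Apply this on a $D^{-2}$-net of
$\{1/\omega\le|x|\le2D\}$ with at most $CD^6$ points. When the moduli in B2 are
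at most $\sqrt M$, moving $x$ by $D^{-2}$ changes $c_{iA}x$ by at most
$2GM^{3/2}/D\le\gamma$. So B2 fails with probability at most
$M^2e^{1-M}+CD^6e^{-\gamma M/2}\le\delta/2$. Since B2 depends only on row $i$,
it is independent of $w_\alpha$, and the expectation in (ii) is at most
$\delta/2$.

For (iii), let $\bar w_s(\beta,j)$ be the average weight of the tests with block
$\beta$ and $j_s=j$. It suffices to show that
$\avg_{\beta,j}(\bar w_s(\beta,j)-1)_+\le M^{-7}$. Given the moduli, B1 is an
intersection of independent events, one for each pair $(l,A)$. Each is
invariant under a common rotation of the phases that it involves. Hence B1 is
independent of the phases in any one column. Given the moduli and column $j$,
the mean of $\bar w_s(\beta,j)$ is thus at most $1$. Its conditional variance
is $O(1/n)$, because tests that share no receiver other than $j$ have
conditionally independent weights. So $\avg_{\beta,j}(\bar w_s-1)_+$ has
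expectation $o(1)$.

Changing one entry of $f$ changes each of the three statistics by at most
$mL/(pn^2)$. By McDiarmid's inequality, each deviates from its mean by a given
constant with probability $e^{-\Omega(n^2)}$. A union bound over $i$, $s$ and
the $e^{O(n)}$ patterns finishes the proof.
\end{IEEEproof}

\subsection{Three technical lemmas}

A typical test reveals little about the message of user $i$. But bottlenecks
are a tiny fraction of all tests, and the transmitter sees where they are
before it chooses its symbol. It might choose a function of its message that
just those tests reveal, and this is how alignment works. The first lemma shows
that doing so requires an exponentially long message and exponentially many
functions to choose from.

The first step of its proof adapts the convex envelope description of strong
data processing constants given by Anantharam, Gohari, Kamath and Nair
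\cite{agkn}; see also Ahlswede and G\'acs \cite{ag}.

\begin{lemma}\label{lem:key}
Let $W$ take finitely many values, let $(V_\alpha)$ be the outputs of finitely
many channels with input $W$, and let $\delta>0$. There is a further
independent channel from $W$, with finite output $\xi$, such that
\[ I(W;\xi)\le8\delta^{-2}\avg_\alpha I(W;V_\alpha) \]
and the following holds. For a map $\phi$ from the values of $W$ to unit
vectors of a real Hilbert space, put
\[
 \Gamma_\alpha(\phi)=
 \EE\bigl\|\EE(\phi(W)\mid V_\alpha,\xi)-\EE(\phi(W)\mid\xi)\bigr\|^2 .
\]
Let $\theta$ be any random vector with independent coordinates. Let $E_\alpha$
be sets of at most $\sigma$ coordinates, with each coordinate in at most a
fraction $\sigma/n^2$ of them. Let $0<p\le1$, and let $w_\alpha\in[0,1/p]$ be a
function of the coordinates in $E_\alpha$ with mean at most $1$. If
$k=\lfloor(pn/\sigma)^2\rfloor\ge1$, then
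\begin{align}
 \PP\Bigl(\sup_\phi\avg_\alpha w_\alpha\Gamma_\alpha(\phi)>\delta\Bigr)
   &\le2^{-k}\sqrt{2H(W)},\label{eq:keya}\\
 \PP\Bigl(\avg_\alpha w_\alpha\Gamma_\alpha(\phi)>\delta\Bigr)
   &\le e^{-\delta^2k/2}\qquad\text{for each fixed }\phi.\label{eq:keyb}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $\rho=\delta^2/8$, and choose $\xi$ to minimise
\[ \rho I(W;\xi)+\avg_\alpha I(W;V_\alpha\mid\xi). \]
Up to a constant, this is the mean of a continuous function of the posterior
law of $W$ given $\xi$. By Carath\'eodory's theorem a finite $\xi$ attains the
minimum. Comparison with a constant $\xi$ gives the bound on $I(W;\xi)$. Let
$U$ be any finite variable generated from $(W,\xi)$ independently of the
channels. Since
$I(W;V_\alpha\mid\xi)=I(U;V_\alpha\mid\xi)+I(W;V_\alpha\mid\xi,U)$, comparison
with $(\xi,U)$ gives
\begin{equation}\label{eq:sdpi}
 \avg_\alpha I(U;V_\alpha\mid\xi)\le\rho\,I(U;W\mid\xi).
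\end{equation}

For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$, define a chain
$W^{(0)}=W,W^{(1)},\dots,W^{(k)}$. At step $s$, send $W^{(s-1)}$ through a
fresh copy of channel $\alpha_s$, and draw $W^{(s)}$ from the posterior given
that output and $\xi$. Each $(W^{(s)},\xi)$ has the law of $(W,\xi)$. Let
$I_{\boldsymbol\alpha}=I(W^{(0)};W^{(k)}\mid\xi)$. Applying \eqref{eq:sdpi} with
$U=W^{(0)}$ and data processing at each step, we get
\begin{equation}\label{eq:forget}
 \avg_{\boldsymbol\alpha}I_{\boldsymbol\alpha}\le\rho^kH(W).
\end{equation}

One step of the chain acts on square-integrable functions of $(W,\xi)$ by
$P_\alpha u=\EE(\EE(u\mid V_\alpha,\xi)\mid W,\xi)$. This operator is
self-adjoint and positive semidefinite. With $\phi_0=\phi-\EE(\phi\mid\xi)$ we
have $\Gamma_\alpha(\phi)=\langle\phi_0,P_\alpha\phi_0\rangle$. Pinsker's
inequality gives, for every $\phi$,
\[
 \langle\phi_0,P_{\alpha_1}\cdots P_{\alpha_k}\phi_0\rangle
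 =\EE\langle\phi(W^{(0)}),\phi(W^{(k)})\rangle-\EE\|\EE(\phi\mid\xi)\|^2
 \le\sqrt{2I_{\boldsymbol\alpha}} .
\]
The operator $\bar P=\avg_\alpha w_\alpha P_\alpha$ is positive semidefinite
and $\|\phi_0\|\le1$. By Jensen's inequality for the spectral measure,
$\langle\phi_0,\bar P\phi_0\rangle^k\le\langle\phi_0,\bar P^k\phi_0\rangle$.
Expanding $\bar P^k$,
\begin{equation}\label{eq:powerk}
 \Bigl(\sup_\phi\avg_\alpha w_\alpha\Gamma_\alpha(\phi)\Bigr)^k
 \le\avg_{\boldsymbol\alpha}w_{\alpha_1}\cdots w_{\alpha_k}
 \sqrt{2I_{\boldsymbol\alpha}} .
\end{equation}

Let $\nu(\boldsymbol\alpha)$ count the $s$ for which $E_{\alpha_s}$ meets an
earlier set $E_{\alpha_{s'}}$. Bound those weights by $1/p$. The remaining
weights are independent, so
$\EE w_{\alpha_1}\cdots w_{\alpha_k}\le p^{-\nu(\boldsymbol\alpha)}$. Whatever
the earlier sets are, a uniform $\alpha_s$ meets them with probability at most
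$k\sigma^2/n^2\le p^2$. Hence
$\avg_{\boldsymbol\alpha}p^{-2\nu(\boldsymbol\alpha)}\le2^k$. By
Cauchy--Schwarz and \eqref{eq:forget}, the right side of \eqref{eq:powerk} has
mean at most
\[ \sqrt{2^k\cdot2\rho^kH(W)}=(\delta/2)^k\sqrt{2H(W)} . \]
Markov's inequality gives \eqref{eq:keya}.

The bounds \eqref{eq:forget} and \eqref{eq:powerk} hold for chains of any
length. Taking all weights equal to $1$ and letting the length grow shows that
$\avg_\alpha\Gamma_\alpha(\phi)\le\sqrt\rho<\delta/2$. So the random variable
in \eqref{eq:keyb} has mean below $\delta/2$. As $0\le\Gamma_\alpha\le1$, its
bounded differences satisfy $c_e\le\sigma/(pn^2)$ and $\sum_ec_e\le\sigma/p$.
Thus $\sum_ec_e^2\le1/k$, and McDiarmid's inequality gives \eqref{eq:keyb}.
\end{IEEEproof}

Now fix a code, and condition on $F$. The \emph{record} of block $\beta$ at
receiver $j$ is
\[
 V_{\beta j}[t]=\sum_{l\in\beta}g_{lj}F_{lj}[t]X_l[t]+D^{-1/2}Z[t],
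 \qquad 1\le t\le T .
\]
Each record has its own noise. If an index is repeated in a block, or in a list
of blocks, each occurrence uses an independent copy of that user's message.

A \emph{query} is a pair $q=(t,f)$ of a slot and a fading matrix. Let $X_l^q$
be the symbol that transmitter $l$ would send in slot $t$ if $F^{t-1}$ were
followed by $f$. For $z\in\CC$, define
\[
 S^q_{\beta j}=\sum_{l\in\beta}g_{lj}f_{lj}X_l^q,\qquad
 u_{\beta j}(q,z)=1-\EE\bigl|\EE\bigl(\ee(zS^q_{\beta j})\mid
 V_{\beta j}[1],\dots,V_{\beta j}[t-1]\bigr)\bigr|^2 .
\]
Thus $u_{\beta j}$ is the mean square error in predicting $\ee(zS^q_{\beta j})$
from the past of the record. We say that receiver $j$ \emph{predicts} $z$ at
$q$ if $\avg_\beta u_{\beta j}(q,z)\le M^{-7}$.

Let $\omega(q)$ be the largest power of two $\omega\in[1/D,D]$ such that at
least $n/M$ receivers each predict some $z$ with $\omega\le|z|\le2\omega$. If
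there is none, call $q$ \emph{idle} and put $\omega(q)=1/D$. Note that
$\omega(q)$ depends on $F$ only through $F^{t-1}$. Write
$\omega[t]=\omega(t,F[t])$.

The second lemma says that the codewords, seen at resolution $M/\omega[t]$,
carry almost no information. It is the only place where we use causality or a
bound on $T$ or $B$.

\begin{lemma}\label{lem:cheap}
There is $c=c(G,D,M)>0$ such that, for large $n$, every code with
$\min(\log T,B)\le cn^2$ satisfies
\[
 \avg_iI(W_i;O_i\mid F)\le\frac TM,\qquad\text{where}\quad
 O_i[t]=X_i[t]+\frac{M}{\omega[t]}Z[t].
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: side information.}
Fix $F$. For a test $\alpha$ of user $i$, regard
$V_\alpha=(V_{\beta j_1},\dots,V_{\beta j_L})$ as the output of a channel with
input $W_i$. Let $\xi_i$ be given by Lemma~\ref{lem:key}. It minimises a
continuous function over a compact set, so it can be chosen measurably in $F$.

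The $m$ messages $W_\beta$ of a block are independent, and its positions are
symmetric under the average. Also, by \eqref{eq:power} and Jensen's inequality,
$I(W_\beta;V_{\beta j}\mid F)\le2T\log(1+mG\sqrt D)$. Therefore
\[
 \avg_{i,\alpha}I(W_i;V_\alpha\mid F)
 \le\frac1m\avg_{i,\alpha}I(W_\beta;V_\alpha\mid F)\le\frac{CLT\log D}{m}.
\]
Since $\log D\le\sqrt M$, this gives
\begin{equation}\label{eq:xi}
 \avg_iI(W_i;\xi_i\mid F)\le CTM^{-3/2}.
\end{equation}

\emph{Step 2: the side information nearly answers a fresh query.}
The Gaussian kernel is positive definite, so there are unit vectors $v(x)$,
$x\in\CC$, in a real Hilbert space with
$\langle v(x),v(x')\rangle=e^{-|x-x'|^2}$. Fix $F$ and $t$, and let $q=(t,f)$
with $f$ a fresh fading matrix. For a pattern with frequency scale $\omega$,
put $\phi_i=v(\omega X_i^q/M)$, viewed as a function of $W_i$. We claim that,
with probability $1-o(1)$ over $f$,
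\begin{equation}\label{eq:nogain}
 \avg_\alpha w_\alpha\Gamma_\alpha(\phi_i)\le\delta
 \qquad\text{for every user $i$ and every pattern.}
\end{equation}

To see this, fix $i$ and the pattern, and condition on the moduli of $f$ and on
its $i$th row. Apply Lemma~\ref{lem:key} with $\theta$ the remaining phases and
$\sigma=mL$, so that $k=\Omega(n^2)$. If $\log T\le cn^2$, use \eqref{eq:keya},
with $H(W_i)\le CT$ from \eqref{eq:fano}. If $B\le cn^2$, then $\phi_i$ is one
of at most $2^B$ functions fixed by the conditioning, and we use
\eqref{eq:keyb} for each of them. For small $c$ the failure probability is
$e^{-\Omega(n^2)}$ in either case. A union bound proves the claim.

Take an $f$ for which \eqref{eq:nogain} and the conclusions of
Lemma~\ref{lem:count} hold. Let $\omega=\omega(q)$ and $P_l^q=\EE|X_l^q|^2$.
Let $\hat X_i^q$ be a conditionally independent copy of $X_i^q$ given $\xi_i$,
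and define
\[
 d_i(q)=1-\EE\exp\bigl(-\omega^2|X_i^q-\hat X_i^q|^2/M^2\bigr).
\]
We show that
\begin{equation}\label{eq:di}
 \avg_id_i(q)\le C\delta\bigl(1+\avg_lP_l^q\bigr).
\end{equation}
If $q$ is idle this is immediate, since then $d_i(q)\le4P_i^q/(DM)^2$.

Otherwise, let $\cR$ be the set of receivers that predict some $z_j$ with
$\omega\le|z_j|\le2\omega$. Rounding each $z_j$ to a point $y_j$ of the net
gives a pattern. For a test $\alpha$ of user $i$, draw a conditionally
independent copy of $W_\beta$ given $(V_\alpha,\xi_i)$. Let $\Delta_l$ be the
difference between the two resulting values of $X_l^q$, and put
$d_{i\alpha}=1-\EE\exp(-\omega^2|\Delta_i|^2/M^2)$. We have
$d_i(q)=1-\EE\|\EE(\phi_i\mid\xi_i)\|^2$ and
$d_{i\alpha}=1-\EE\|\EE(\phi_i\mid V_\alpha,\xi_i)\|^2$, so
\begin{equation}\label{eq:split}
 d_i(q)=d_{i\alpha}+\Gamma_\alpha(\phi_i).
\end{equation}

If $j\in\cR$ is a receiver of the test, then $V_\alpha$ contains the past of
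$V_{\beta j}$. Further conditioning cannot increase a mean square error, so
\[
 \EE\Bigl|\ee\Bigl(z_j\sum_{l\in\beta}g_{lj}f_{lj}\Delta_l\Bigr)-1\Bigr|^2
 \le2u_{\beta j}(q,z_j).
\]
Also $\PP(|\Delta_l|>2D)\le P_l^q/D^2$, and the event $|\Delta_i|<1/\omega$
contributes at most $\delta$ to $d_{i\alpha}$. For a bottleneck,
Lemma~\ref{lem:neck} and Markov's inequality therefore give
\[
 d_{i\alpha}\le\delta+\min\Bigl(1,\sum_{l\in\beta}\frac{P_l^q}{D^2}\Bigr)
 +\frac{8M}{\gamma^2}\sum_{s:\,j_s\in\cR}u_{\beta j_s}(q,z_{j_s}).
\]
Every other test of positive weight fails B2, and for those we use
$d_{i\alpha}\le1$. Multiply \eqref{eq:split} by $w_\alpha$ and average over $i$
and $\alpha$. Using \eqref{eq:nogain} and all three parts of
Lemma~\ref{lem:count},
\[
 \frac12\avg_id_i(q)\le\delta+\delta+2\delta
 +\Bigl(\frac{m}{D^2}\avg_lP_l^q+M^{-7}\Bigr)
 +\frac{8M}{\gamma^2}\cdot L\cdot2M^{-7}.
\]
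This proves \eqref{eq:di}.

The pair $(F^{t-1},f)$ has the law of $F^t$, so the power constraint applies to
fresh queries. The exceptional $f$ contribute $o(1)$, because $d_i(q)\le1$.
Averaging over $F$ and $f$ as well, we obtain
\begin{equation}\label{eq:dbar}
 \avg_{i,t}\EE d_i(t,f)\le C\delta .
\end{equation}

\emph{Step 3: a sequence of fresh queries reveals little.}
Let $F'[1],\dots,F'[T]$ be fresh independent fading matrices, and put
\[ q_t=(t,F'[t]),\qquad O_i'[t]=X_i^{q_t}+\frac{M}{\omega(q_t)}Z'[t]. \]
Each $q_t$ follows the true past $F^{t-1}$. Let
$x=\omega(q_t)(X_i^{q_t}-\hat X_i^{q_t})/M$, where $i$ and $t$ are uniform and
$F,F'$ are random. Given $(\xi_i,F,F')$, the copy $\hat X_i^{q_t}$ is
independent of $(W_i,O'_i[t])$, so we may condition on it and subtract it.
Dropping all conditioning then only increases the output entropy. Hence
\[
 \avg_{i,t}I(W_i;O_i'[t]\mid\xi_i,F,F')\le h(x+Z)-h(Z).
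\]
By \eqref{eq:dbar}, $\EE\min(|x|^2,1)\le C\delta$, and by the power constraint
$\EE|x|^2\le4D^2$. Let $\epsilon=\PP(|x|>1)\le C\delta$, and let $h_2$ be the
binary entropy. Revealing whether $|x|>1$ shows that
\[
 h(x+Z)-h(Z)\le h_2(\epsilon)+\EE(|x|^2;|x|\le1)
 +\epsilon\log\Bigl(1+\frac{4D^2}{\epsilon}\Bigr)\le C\delta\log D .
\]
The $O'_i[t]$ are independent given $(W_i,F,F')$. Summing over $t$ and adding
\eqref{eq:xi},
\begin{equation}\label{eq:ghost}
 \avg_iI(W_i;O_i'\mid F,F')\le CTM^{-3/2}.
\end{equation}

\emph{Step 4: back to the true fading.}
This step is an entropic form of the decoupling of tangent sequences
\cite{decoupling}. Let $\mathcal O_t$ denote all $O_i[s]$ and $O'_i[s]$ with
$s<t$. Given $F$ and $F'$, the law of $(W_i,\mathcal O_t)$ depends only on their
values before slot $t$. By causality, $O_i[t]$ is produced from $F[t]$ by the
same rule that produces $O_i'[t]$ from $F'[t]$. So
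\[
 I(W_i;O_i[t]\mid\mathcal O_t,F,F')=I(W_i;O'_i[t]\mid\mathcal O_t,F,F').
\]
All these outputs are independent given $(W_i,F,F')$, so conditioning on fewer
of them can only increase the information in a new one. By the chain rule,
\[
 I(W_i;O_i\mid F)\le I(W_i;O_i,O_i'\mid F,F')
 \le2\sum_tI(W_i;O'_i[t]\mid\mathcal O_t,F,F')\le2I(W_i;O'_i\mid F,F').
\]
Now \eqref{eq:ghost} proves the lemma, since $M$ is large.
\end{IEEEproof}

The third lemma is the matching lower bound on entropy. For a list
$U=(\beta_1,\dots,\beta_b)$ of blocks, let
$N_{Uj}=V_{\beta_1j}+\dots+V_{\beta_bj}$. Define
\[
 \Lambda(M)=\avg_t\EE\log\bigl(D^{-1}+\omega[t]^{-2}\bigr),
\]
and note that $-\log D\le\Lambda(M)\le3\log D$.

\begin{lemma}\label{lem:smooth}
Every code satisfies $\avg_{U,j}h(N_{Uj}\mid F)\ge T(\Lambda(M)-C)$.
\end{lemma}

\begin{IEEEproof}
Fix $F$ and $t$, and let $q=(t,F[t])$. Let $h_{tj}$ be the average over $U$ of
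the entropy of $N_{Uj}[t]$ given the pasts of all $b$ records. By the chain
rule, it suffices to show that
$\avg_jh_{tj}\ge\log(D^{-1}+\omega[t]^{-2})-C$.

A density $\varphi$ has entropy at least $-\log\int\varphi^2$. The records are
independent, so the conditional characteristic function of $N_{Uj}[t]$
factorises. Plancherel's theorem and Jensen's inequality give
\[
 h_{tj}\ge-\log\left(\frac1{(2\pi)^2}\int_{\CC}
 \Bigl(1-\avg_\beta u_{\beta j}(q,z)\Bigr)^{b}e^{-b|z|^2/(2D)}\,dz\right).
\]
Suppose that $j$ predicts no $z$ with $2\omega[t]<|z|\le2D$. On that range the
first factor of the integrand is at most $e^{-M}$. The integral is then at most
\[ 4\pi\omega[t]^2+2\pi De^{-M}+2\pi De^{-2D}\le C\omega[t]^2 . \]
For every $j$, the noise alone gives $h_{tj}\ge\log D^{-1}$. So these receivers
satisfy the required bound.

By the maximality of $\omega[t]$, the other receivers form a fraction at most
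$2(\log_2D)/M$ of the total. Each falls short by at most $\log(1+D^3)$.
Together they cost at most $C(\log D)^2/M\le C$.
\end{IEEEproof}

\subsection{Completing the proofs of Theorems \ref{thm:main} and \ref{thm:conv}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Fix an integer $\ell\ge2$. Put $M_0=\lceil(\log D)^2\rceil$ and
$M_{s+1}=M_s^{38}$. Take $D$ large in terms of $G$ and $\ell$, and in
particular so large that $\log M_\ell\le(\log D)/(100\ell)$. Let $c$ be the
least of the constants in Lemma~\ref{lem:cheap} for $M_0,\dots,M_\ell$. We will
show that, for large $n$, every code with $\min(\log T,B)\le cn^2$ has
\begin{equation}\label{eq:goal}
 \avg_jI(W_j;Y_j\mid F)\le\frac{CT}{\sqrt\ell}.
\end{equation}
By \eqref{eq:fano}, choosing $\ell$ with $6C/\sqrt\ell<r$ then proves the
theorem.

Since $\Lambda$ has range at most $4\log D$, there are consecutive terms
$M=M_s$ and $M'=M^{38}$ with
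\begin{equation}\label{eq:plateau}
 \Lambda(M')-\Lambda(M)\le\frac{4\log D}{\ell}.
\end{equation}
Below, $m$, $b$ and $N_{Uj}$ are defined using $M$, while $\omega'[t]$ is
defined using $M'$. Put
\[
 \tilde Z[t]=\frac{M'}{\omega'[t]}Z[t],\qquad
 \iota_i=I(W_i;X_i+\tilde Z\mid F).
\]
Lemma~\ref{lem:cheap} gives $\avg_i\iota_i\le T/M'$.

\emph{Step 1: a few interferers absorb the noise $\tilde Z$.}
For all $i$ and $j$,
\begin{equation}\label{eq:link}
 I(W_i;\,g_{ij}F_{ij}X_i+\tilde Z\mid F)\le C(\log D)^2\iota_i+\frac TD .
\end{equation}
Indeed, the slots with $|F_{ij}[t]|\le\log D$ can be simulated from
$\lceil G\log D\rceil^2$ observations of the form $X_i+\tilde Z$ with
independent noises. By \eqref{eq:tails}, \eqref{eq:power} and Cauchy--Schwarz,
the other slots contribute at most
$TDG\,\EE(|F_{ij}|^2;|F_{ij}|>\log D)^{1/2}\le T/D$.

Share $\tilde Z$ equally, as independent parts, among the $mb=M^{18}$
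transmitters of $U$, and reveal each transmitter's signal plus its part
separately. Dividing a noise variance by $mb$ is equivalent to taking $mb$
independent observations, so it multiplies the information by at most $mb$.
Writing $W_U$ for the messages of $U$, we obtain from \eqref{eq:link}
\[
 \avg_UI(W_U;N_{Uj}+\tilde Z\mid F)
 \le M^{36}\Bigl(\frac{CMT}{M'}+\frac TD\Bigr)\le T .
\]
The total noise in slot $t$ has variance $b/D+(M'/\omega'[t])^2$. Hence
\[
 \avg_{U,j}h(N_{Uj}+\tilde Z\mid F)\le T\bigl(\Lambda(M')+2\log M'+C\bigr).
\]
Subtracting Lemma~\ref{lem:smooth} and using \eqref{eq:plateau},
\begin{equation}\label{eq:absorb}
 \avg_{U,j}\bigl[h(N_{Uj}+\tilde Z\mid F)-h(N_{Uj}\mid F)\bigr]
 \le\frac{CT\log D}{\ell}.
\end{equation}

\emph{Step 2: the whole interference absorbs strong noise.}
Let $\cT$ be the set of slots in which $\tilde Z$ has variance at least
$D^{-1/2}$. Let $Z_\cT$ be standard noise on $\cT$ and zero elsewhere. For a
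random vector $N$ and $0\le v\le v'$, define
\[
 J(N;v,v')=h(N+\sqrt{v'}Z_\cT\mid F)-h(N+\sqrt vZ_\cT\mid F).
\]
This is nonnegative and additive over adjacent intervals. By \eqref{eq:absorb},
\begin{equation}\label{eq:J}
 \avg_{U,j}J(N_{Uj};0,D^{-1/2})\le\frac{CT\log D}{\ell}.
\end{equation}

We use de Bruijn's identity and the projection argument of Stam and Blachman
\cite{stam,blachman}. In our notation the identity reads
\[
 J(N;v,v')=\int_v^{v'}\EE\bigl\|\EE(Z_\cT\mid N+\sqrt xZ_\cT,F)\bigr\|^2\,
 \frac{dx}{x}.
\]
Suppose $N=N^{(0)}+N^{(1)}+\dots+N^{(K)}$, with terms independent given $F$.
Write $Z_\cT=K^{-1/2}\sum_{s=1}^KZ^{(s)}_\cT$. Then
$\EE(Z_\cT\mid N+\sqrt{Kx}Z_\cT,F)$ is a conditional expectation of
\[
 K^{-1/2}\sum_{s=1}^K\EE\bigl(Z_\cT^{(s)}\mid N^{(s)}+\sqrt xZ^{(s)}_\cT,F\bigr),
\]
whose terms are independent and centred given $F$. Taking second moments and
integrating,
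\begin{equation}\label{eq:stam}
 J(N;Kv,Kv')\le\frac1K\sum_{s=1}^KJ(N^{(s)};v,v').
\end{equation}

Let $N_j=Y_j-g_{jj}F_{jj}X_j$ be the interference plus noise at receiver $j$.
Let $K\le D/b$, and draw $K$ independent uniform lists $U$. For large $n$, with
probability at least $1/2$, all their entries are distinct and differ from $j$.
In that case $N_j$ is distributed as the sum of the $K$ vectors $N_{Uj}$ and an
independent remainder, since their noises have total variance $Kb/D\le1$. So
\eqref{eq:stam} gives
\[
 J(N_j;1/\ell,\ell)\le2\avg_UJ\Bigl(N_{Uj};\frac1{\ell K},\frac\ell K\Bigr).
\]
Apply this with $K=\lceil\sqrt D\rceil\ell^{2s-1}$ for each integer
$1\le s\le(\log D)/(8\log\ell)$. These values satisfy $K\le2D^{3/4}\le D/b$.
The corresponding intervals have disjoint interiors and lie in $[0,D^{-1/2}]$.
Summing over $s$ and using \eqref{eq:J},
\begin{equation}\label{eq:full}
 \avg_jJ(N_j;1/\ell,\ell)\le\frac{CT\log\ell}{\ell}.
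\end{equation}
Also $J(N_j;0,1/\ell)\le T/\ell$, because $N_j$ contains unit noise.

\emph{Step 3: strong noise hides the desired signal.}
Adding independent noise cannot decrease $h(Y_j\mid F)$, so
\begin{align*}
 I(W_j;Y_j\mid F)&=h(Y_j\mid F)-h(N_j\mid F)\\
 &\le J(N_j;0,\ell)+I(W_j;\,Y_j+\sqrt\ell Z_\cT\mid F)\\
 &\le J(N_j;0,\ell)+I(W_j;\,g_{jj}F_{jj}X_j+Z_j+\sqrt\ell Z_\cT\mid F).
\end{align*}
In the last term, the slots in $\cT$ contribute at most $GT/\sqrt\ell$, by
\eqref{eq:power}. Outside $\cT$ the noise $Z_j$ is stronger than $\tilde Z$. By
\eqref{eq:link}, those slots contribute at most $CMT/M'+T/D\le T/\ell$ on
average over $j$. With \eqref{eq:full}, this proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
One direction was proved in Section~III. For the other, let $\log T_n=o(n^2)$
and fix $\epsilon>0$. The set $\Omega=\{(x,y):x\ne y,\ a(\|x-y\|)>0\}$ is open.
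By continuity, it is a countable union of product sets on each of which
$a(\|x-y\|)$ is bounded above and away from zero. Choose finitely many of them,
with union $\Omega'$, such that
\[
 \EE\bigl(1+\log(1+\SNR_1);\
 (\mathbf T_1,\mathbf R_1)\in\Omega\setminus\Omega'\bigr)\le\epsilon .
\]
Almost surely, users outside $\Omega$ have $\SNR=0$ and so have rate zero. By
\eqref{eq:fano} and the law of large numbers, with probability tending to one
the users in $\Omega\setminus\Omega'$ have sum-rate at most $7\epsilon n$ in
every code.

Assign each remaining user $j$ to the first chosen set that contains
$(\mathbf T_j,\mathbf R_j)$. Because the sets are products, all gains within a
class lie in $[1/G,G]$ for a fixed $G$. With probability tending to one, each
class is empty or has $\Omega(n)$ users. Give the receivers of a class the
messages of all users outside it, and include the fading of all other links in
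$F[0]$. This turns any code for the network into a code for the class, with the
same rates and delay. For large $n$, Theorem~\ref{thm:conv} shows that the
average rate in the class is below $\epsilon$. Hence
$\Csum(T_n)\le8\epsilon n$ with probability tending to one.
\end{IEEEproof}

\section{Conclusion}

For dense networks with IID phase or Rayleigh fading and causal channel
knowledge, a blocklength of $e^{\Theta(n^2)}$ is necessary and sufficient for
the sum-rate to grow linearly. At any blocklength $e^{o(n^2)}$, no positive
fraction of the limit in Theorem~\ref{thm:ajp} survives.

Theorem~\ref{thm:conv} also shows, for link strengths in a fixed positive
range, that local and delayed channel knowledge together give a vanishing
per-user rate at every blocklength. For phase fading its bound on $B$ is tight
up to a factor of order $\log n$. Indeed, ergodic alignment \cite{nazer} with
phases quantised to precision $1/n$ leaves residual interference of power
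$O(1/n)$.

Several questions remain. Our constant $c$ is triply exponentially small in
$1/r^2$, whereas Lemma~\ref{lem:direct} achieves a small rate $r$ with
$\log T=O(r^2n^2)$. We have not determined the true dependence on $r$, nor the
order of the sum-capacity at polynomial delay. Finally, the proof of
Lemma~\ref{lem:cheap} needs the fading to be renewed in each slot and to be
unknown in advance. It does not cover long coherence times, or transmitters
that know all $T$ fading matrices beforehand, as they would when coding across
frequency bands.

\end{document}
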